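# Optimal Online Speedups for Integer Monge Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recurrence $h(n)=\min_{1\le j\le n}a(n,j)$, $1\le n\le N$, for a Monge array $a$ that is revealed *online*: $h(n)$ must be reported before row $n+1$ can be read. Bar-Noy, Golin and Zhang solved this problem in $O(N)$ time when the density matrix of $a$ has rank one, and asked what happens at higher rank.

We show that no rank assumption is needed for a near-linear bound. If the entries are integers and $a(n,n)-h(n)\le W$ for all $n$, where $W\ge 2$, then each $h(n)$ can be computed online in $O(\log W)$ amortized time. For $\log W\le N$ this is optimal among algorithms that access $a$ only through its entries, even with randomization and even at rank two. More generally, if $L\le N$ rows are visible at a time, the optimal total time is
$$\Theta\bigl(N+N\min\{N/L,\ \log W/\log(L+1)\}\bigr).$$
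For integer entries in a known range of size $W$, we also obtain $O(\log W)$ amortized time for inverse Monge arrays, and amortized time polylogarithmic in $N$ and $W$ when columns are inserted and deleted arbitrarily.

**Keywords** Dynamic programming · Monge property · Online algorithms · Lower bounds

## 1 Introduction

Many dynamic programs (DPs) have the form

$$h(n)=\min_{1\le j\le n}a(n,j),\qquad 1\le n\le N, \tag{1}$$

where row $n$ of the array $a$ may depend on $h(1),\dots,h(n-1)$ and on data that arrives at time $n$. Direct evaluation takes $\Theta(N^2)$ time. If $a$ is Monge and available in advance, the SMAWK algorithm [2] takes $O(N)$ time. It does so by using later rows to prune earlier ones, which is impossible when the later rows do not yet exist.

Bar-Noy, Golin and Zhang [5], generalizing algorithms for median problems [4, 9], recovered the $O(N)$ bound online for Monge arrays whose density matrix has rank one. They asked whether the speedup survives at any higher rank. For general Monge arrays, we know of no published online bound better than $O(N^2)$.

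We show that for integer entries the speedup survives at *every* rank, at the cost of a factor proportional to the number of bits in an entry. We also show that this cost is unavoidable from rank two on, and determine how it decreases when the algorithm may look ahead.

The rest of this section gives the model and the results. Section 2 reviews earlier work. Section 3 develops the main algorithm, Sect. 4 extends it, and Sect. 5 proves the lower bound. Section 6 gives applications and Sect. 7 lists open problems.

### 1.1 The Online Model

**Definition 1** The array $a$ is *Monge* if, for all $1\le j<n<N$,

$$a(n+1,j+1)-a(n+1,j)\le a(n,j+1)-a(n,j). \tag{2}$$

It is *inverse Monge* if the reverse inequalities hold. The *spread* of a Monge array is $\max_n\,(a(n,n)-h(n))$.

In particular, an array with entries in $[0,W]$ has spread at most $W$.

As in [5], an algorithm learns about $a$ only by reading entries. Reading an available entry, and each arithmetic operation or comparison, takes $O(1)$ time.

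An algorithm has *lookahead* $L$ if it reports $h(n)$ before reading any row numbered $n+L$ or higher. Thus $L=1$ is the *online* problem and $L=N$ is the offline problem.

### 1.2 The Results

Our main result is the following.

**Theorem 2** *Let $a$ be Monge with spread at most $W$.*

1. *If the entries are integers and $W\ge2$, a deterministic online algorithm computes each $h(n)$, and a column attaining it, in $O(\log W)$ amortized time. It uses $O(\log W\log^3N)$ words of working space.*
2. *If the entries are real and $\varepsilon>0$ is given, it finds in each row a column $j$ with $a(n,j)\le h(n)+\varepsilon$, in $O(\log(2+W/\varepsilon))$ amortized time.*

*The algorithm reads only the current row and does not need to know $N$ or $W$.*

The first bound is one end of a tight trade-off, whose other end is the linear bound of SMAWK.

**Theorem 3** *Let $1\le L\le N$ and $W\ge2$. For integer Monge arrays of spread at most $W$, the optimal total time for solving (1) with lookahead $L$ is*

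$$\Theta\left(N+N\min\left\{\frac NL,\ \frac{\log W}{\log(L+1)}\right\}\right). \tag{3}$$

*The upper bound is deterministic. The lower bound holds for the expected number of entries read by any randomized algorithm that reports each $h(n)$ correctly with probability at least $2/3$. It holds even if $N$ and $W$ are known, the density matrix has rank at most two, and all entries have absolute value at most $N^2W$.*

This answers the question of [5] in the model of that paper. Rank one costs $\Theta(1)$ per row, and every higher rank, bounded or not, costs $\Theta(\min\{N,\log W\})$ per row. For $W=N^{\Theta(1)}$ the online problem takes $\Theta(N\log N)$ time, and linear time is possible exactly when $L=N^{\Omega(1)}$.

The method also handles the other direction of the Monge inequality.

**Theorem 4** *Let $a$ be an integer inverse Monge array in which any two entries of a row differ by at most a given $W\ge2$. Then (1) can be solved online, deterministically, in $O(\log W)$ amortized time per row.*

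Finally, the set of admissible columns may change arbitrarily. This covers sliding windows, and choices that expire without notice.

**Theorem 5** *Let $N,W\ge2$ be given. Consider an initially empty subset of $\{1,\dots,N\}$ whose members $j$ have integer keys $a(j)$. The keys may change between operations, and only their current values can be read. Suppose that*

1. *any two current keys differ by at most $W$, and*
2. *for $i<j$, the difference $a(j)-a(i)$ never increases while both remain present.*

*Then insertion, deletion and finding a minimum key can be supported deterministically in $O(\log^4N\,\log^2(W\log N))$ amortized time.*

## 2 More Background

### 2.1 The SMAWK Algorithm

A matrix $M$ is *totally monotone* if, for $n<n'$ and $i<j$, the inequality $M_{n,j}<M_{n,i}$ implies $M_{n',j}<M_{n',i}$. Monge matrices have this property.

**Theorem 6** (SMAWK [2]) *Given constant-time access to a totally monotone $r\times c$ matrix, all its row minima can be found in $O(r+c)$ time.*

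Total monotonicity is all that is needed offline. Our online algorithms use the numerical inequality (2), and Sect. 5.3 shows that total monotonicity would not suffice.

### 2.2 Density Matrices

For $j+1<n$, let

$$F(n,j)=[a(n-1,j+1)-a(n-1,j)]-[a(n,j+1)-a(n,j)]. \tag{4}$$

The array is Monge exactly when these numbers are nonnegative. Up to a shift of indices, they form the *density matrix* used in [5]. We say that it has rank at most $k$ if they extend to a nonnegative square matrix of rank at most $k$.

At rank one the columns behave like straight lines, and the algorithm of [5] maintains their lower envelope. Our algorithms use no such representation.

### 2.3 Related Problems and Techniques

Several algorithms described as online, such as those in [10, 11, 13], allow columns or additive offsets to become known gradually. They can still evaluate a known column in a row whose minimum is not yet due. Similarly, kinetic tournaments [6] use known trajectories to predict when two keys will cross. Neither kind of information is available here.

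We borrow three ideas.

- Passing each item through geometrically decreasing scales is familiar from radix heaps [3].
- Discarding an index because a nearby index will stay close to it forever is the principle behind smooth histograms [8].
- Lemma 10 is an instance of the merge-and-reduce method [7], with summable errors as in [1].

The tree in Sect. 4.4 is modeled on a kinetic tournament.

## 3 The Main Algorithm

We regard the row number as time. Write $a(j)$ for the current value of column $j$, and $\mu$ for the current minimum. Summing (2) gives

(M) if $i<j$, then $a(j)-a(i)$ never increases while both columns are present.

In this section columns are appended on the right, their values change subject to (M), and from time to time a *query* asks for an approximate minimum. We assume for now that we know a number $W>0$ such that the last column has value at most $\mu+W$ at every query. Section 4.1 removes the need to know $W$.

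### 3.1 Covering

**Definition 7** Column $c$ *$e$-covers* column $j$ if $j\le c$ and $a(c)\le a(j)+e$. A list of columns $e$-covers a set if every column of the set is $e$-covered by some member of the list.

**Lemma 8** *If $c$ $e$-covers $j$, it continues to do so while both are present. If also $c'$ $e'$-covers $c$, then $c'$ $(e+e')$-covers $j$.*

*Proof* The first statement follows from (M), and the second by adding the two inequalities. □

We use this lemma throughout without comment. Note also that a column of value at most $\mu+E$ will $E$-cover every column that is currently to its left.

For an increasing list $X$ and $e>0$, define $\mathrm{Thin}(X,e)$ as follows. Keep the last column of $X$. Then scan leftward, keeping a column exactly when it is not $e$-covered by the most recently kept column. Thinning an empty list gives an empty list.

**Lemma 9** *$\mathrm{Thin}(X,e)$ is computed in $O(1+|X|)$ time and $e$-covers $X$. If the last column of $X$ $E$-covers $X$, the result has at most $1+E/e$ columns.*

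*Proof* Only the size bound needs an argument. Each kept column after the first has a value more than $e$ below that of the previously kept column. No value is more than $E$ below that of the first. □

### 3.2 Sketching a Prefix

We want a short list that covers a growing prefix of the columns. If we thinned a single list after every extension, the errors would accumulate. A binary counter prevents this.

**Lemma 10** *Let $E\ge\delta>0$. Suppose that a pointer $b$, initially $0$, is advanced by $s$ calls $\mathrm{Extend}(c)$. In each call $c>b$, and $c$ $E$-covers $\{1,\dots,c\}$. Then we can maintain a list of $O(E/\delta)$ columns, the* sketch, *that $\delta$-covers $\{1,\dots,b\}$. The total time is $O(b+sE/\delta)$ and the space is $O((E/\delta)\log^3(s+2))$.*

*Proof* Let $e_r=\delta/(4(r+1)^2)$, so that $\sum_{r\ge0}e_r<\delta/2$. For each *position* $r\ge0$ we keep two lists $C_r$ and $Z_r$, initially empty, and update them as in Fig. 1. The list $C_r$ is nonempty exactly when bit $r$ of the number of calls is $1$. The sketch is $Z_0$.

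The procedure preserves two invariants.

- Every column $j\le b$ is $(e_0+\dots+e_r)$-covered by $C_r$ for some $r$.
- For every $r$, the list $Z_r$ $e_r$-covers $Z_{r+1}\cup C_r$.

Hence $Z_0$ covers $\{1,\dots,b\}$ with error at most $2\sum_r e_r<\delta$.

Thinning keeps the last column, so every nonempty list ends in the argument of some call. That column $E$-covers everything to its left. By Lemma 9, a list produced at position $r$ has $O((r+1)^2E/\delta)$ columns, which gives both size bounds.

A call whose carry stops at position $g$ takes $O(c-b+(g+1)^3E/\delta)$ time. At most $s/2^g$ calls stop there, and $\sum_g(g+1)^3/2^g$ converges. □

```
Extend(c):
    X ← Thin((b+1, ..., c), e_0);  g ← 0
    while C_g is nonempty:
        X ← Thin(C_g ∪ X, e_{g+1});  C_g ← empty;  g ← g+1
    C_g ← X;  b ← c
    for r from g down to 0:
        Z_r ← Thin(Z_{r+1} ∪ C_r, e_r)

Query:
    S_P ← (the last column)
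    for p from P−1 down to 0:
        y ← the least current value in S_{p+1}
        c ← the last column of S_{p+1} with a(c) ≤ y + δ_{p+1}
        if c > b_p: call Extend(c) at level p
    return a column of least current value in S_0
```

**Fig. 1** Extending one sketch, and answering a query

### 3.3 Answering a Query

Fix a tolerance $\delta>0$ and a base $\lambda\ge2$. Put $\delta_p=\lambda^p\delta$, and let $P\ge0$ be the least integer with $\delta_P\ge W$.

For each *level* $p<P$ we keep the structure of Lemma 10, with error $\delta_p$ and $E=2\delta_{p+1}$. Its pointer is $b_p$ and its sketch is $S_p$. A query runs from coarse levels to fine ones, as in Fig. 1. Each level tells the next how far its prefix must reach.

**Lemma 11** *Let $j^*$ be a column of value $\mu$ at the time of a query. The column $c$ chosen for level $p$ satisfies*

$$j^*\le c\qquad\text{and}\qquad a(c)\le\mu+2\delta_{p+1}. \tag{5}$$

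*After level $p$ is processed, $S_p$ $\delta_p$-covers $j^*$.*

*Proof* The list $S_P$ $\delta_P$-covers $j^*$ by the assumption on $W$. Suppose that some $c'\in S_{p+1}$ $\delta_{p+1}$-covers $j^*$. Then

$$\mu\le y\le a(c')\le\mu+\delta_{p+1}\le y+\delta_{p+1}.$$

So $c'$ is a candidate for $c$, and $j^*\le c'\le c$. Also $a(c)\le y+\delta_{p+1}\le\mu+2\delta_{p+1}$. This proves (5).

It follows that a call $\mathrm{Extend}(c)$ meets the hypothesis of Lemma 10. Whether or not the call is made, afterwards $b_p\ge c\ge j^*$. Hence $S_p$ $\delta_p$-covers $j^*$. □

### 3.4 Running Time

**Theorem 12** *With $N$ columns and $T$ queries, every query returns a column of value at most $\mu+\delta$, and the total time is $O((N+\lambda T)(P+1))$.*

*Proof* Correctness follows because $S_0$ $\delta$-covers a minimizing column. At every level the ratio of $E$ to the error is $2\lambda$. So reading the sketch of a level costs $O(\lambda)$ per query. The level is extended at most $T$ times, at a total cost of $O(N+\lambda T)$. □

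For Theorem 2, take $\lambda=2$ and make one query per row. Part 2 uses $\delta=\varepsilon$. Part 1 uses $\delta=1/2$, which makes the answer exact for integer entries. The space bound comes from Lemma 10.

## 4 Extensions of the Algorithm

### 4.1 Unknown Spread

The algorithm never uses $N$. To avoid using $W$, at step $n>1$ we query only columns $1,\dots,n-1$ and compare the result with $a(n,n)$.

Let $\tilde h$ be the value reported at step $n-1$, and put $W'=a(n-1,n-1)-\tilde h+\delta$. Then column $n-1$ $W'$-covers all earlier columns, and $W'\le W+\delta$. Before the query we increase $P$, if necessary, until $\delta_P\ge W'$. New levels start empty.

The bound of $O(N+\lambda T)$ per level does not depend on when the level is created. This completes the proof of Theorem 2.

### 4.2 Lookahead

We now prove the upper bound in Theorem 3. Split the rows into $T=\lceil N/L\rceil$ batches of at most $L$ rows, and find a minimizing column in the last row of each batch.

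Theorem 12, with $\lambda=L+1$ and $\delta=1/2$, does this in $O(N+N\log W/\log(L+1))$ total time. Scanning those rows does it in $O(N^2/L)$ time. We use the faster method.

Consider a batch with last row $n$. Let $j'$ be the column found for it, and let $j$ be the column for the previous batch ($j=1$ for the first batch). Column $j$ $0$-covers all columns to its left. So if $j'<j$, we may replace $j'$ by $j$.

For a row $i$ of the batch and $j'<k\le i$, property (M) gives

$$a(i,k)-a(i,j')\ge a(n,k)-a(n,j')\ge0.$$

Thus every row of the batch attains its minimum in columns $j,\dots,j'$.

Treat the undefined entries of this submatrix as larger than all defined entries, and as increasing from left to right. The submatrix is then totally monotone, and Theorem 6 finds its row minima in $O(L+j'-j)$ time. These costs sum to $O(N)$.

### 4.3 Inverse Monge Arrays

To prove Theorem 4, reverse the order of the columns. Then (M) holds, but new columns arrive on the *left*. A new column can lie far below all the old ones, so a single prefix sketch need not stay short. We therefore keep several sketches and merge them when their values come close.

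Take $\lambda=2$ and $\delta=1/2$. Each level $p<P$ partitions the columns into intervals, called *segments*. A segment has its own lists $C_r,Z_r$, satisfying the invariants of Lemma 10 for its columns with error $\delta_p$. Now $C_r$ is nonempty when bit $r$ of the segment's size is $1$, and it accounts for $2^r$ columns. A new column $j$ forms its own segment at every level, with $C_0=Z_0=(j)$.

A query chooses $c$ as in Fig. 1. Let $G$ be the segment containing $c$. In place of calling Extend, we merge all segments to the left of $G$, one at a time. We let $S_p$ be the union of the sketch of $G$ and the sketch of the merged segment, if there is one. This list $\delta_p$-covers every column up to $c$, so the induction proving (5) still applies and the answer is exact.

To merge two segments, add the lists $C_r$ of the smaller to those of the larger, as in binary addition. Two lists at position $r$ are united and thinned with error $e_{r+1}$ to form a carry. Let $g$ be the highest position that receives a carry or a list from the smaller segment. We then recompute $Z_g,\dots,Z_0$. *In every one of these thinnings we add $c$ to the input.* Both invariants are preserved.

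We next bound the list sizes. Let $E=2\delta_{p+1}$, and let $z$ be the last column of an input to Thin. If $z\ne c$, then $z>c$, and $z$ was added during an earlier merge of columns that lie to the left of $c$. Columns arrive on the left, so $c$ was already present at that time. By (5), $z$ has $E$-covered $c$ ever since. In either case,

$$a(z)\le a(c)+E\le\mu+2E.$$

By Lemma 9, lists at position $r$ have $O((r+1)^2)$ columns. So a merge costs $O((g+1)^3)$, and $|S_p|=O(1)$.

At most $N/2^g$ carries ever enter position $g$, since each accounts for a different set of $2^g$ columns. Also, at most $N/2^g$ merges join two segments that both have size at least $2^g$. Indeed, these merges are the branching nodes of a forest whose leaves are disjoint segments of size at least $2^g$.

Each level therefore takes $O(N\sum_g(g+1)^3/2^g)=O(N)$ time. This includes finding $G$, which we do by walking over the segments to be merged. Theorem 4 follows.

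### 4.4 Insertions and Deletions

We now prove Theorem 5. A deletion can remove a column that was covering many others. To limit the damage, we store the covers in a tree.

Assume that $N=2^H$. Place the columns at the leaves of a complete binary tree, allocating nodes when first needed. A node $v$ has height $|v|$, left child $v^-$ and right child $v^+$. Put $\delta_p=2^p/(2H)$, and let $P=O(\log(HW))$ be least with $\delta_P\ge W$.

#### 4.4.1 The Data Structure

For each $p<P$, an internal node $v$ may be *$p$-marked*. It then stores a list $C_p(v)$ of present columns below $v$ that $|v|\delta_p$-covers all present columns below $v^-$. An insertion or deletion removes all marks from the ancestors of its leaf. All other lists remain valid.

Starting from $v$, walk down the tree, going right at $p$-marked nodes and left at the others. Let $z_p(v)$ be the leaf reached. Let $S_p(v)$ be the union of the lists $C_p$ on this walk, together with $z_p(v)$ if it is present. Then

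$$S_p(v)\ \ |v|\delta_p\text{-covers all present columns } j\le z_p(v)\text{ below }v. \tag{6}$$

For $p=P$, let $z_P(v)$ be the last leaf below $v$, and let $S_P(v)$ consist of the last present column below $v$, if any. These columns are maintained in $O(H)$ time per update, and (6) holds again.

#### 4.4.2 Finding the Minimum

The procedure $\mathrm{Reach}(v,p,y)$ is as follows.

1. If $p=P$, return. Otherwise call $\mathrm{Reach}(v,p+1,y)$.
2. Let $c$ be the last column of $S_{p+1}(v)$ with $a(c)\le y+H\delta_{p+1}$. If there is none, return.
3. For each node $u$ on the path from $v$ to $c$ that is not $p$-marked and has $c$ below $u^+$, call $\mathrm{Reach}(u^-,p,a(c))$. Then $p$-mark $u$, with $C_p(u)=\mathrm{Thin}(S_p(u^-)\cup\{c\},\delta_p)$.

**Lemma 13** *The procedure creates only valid lists. When it returns, every present column $j$ below $v$ with $a(j)\le y$ satisfies $j\le z_p(v)$.*

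*Proof* Use induction on $|v|+P-p$. The case $p=P$ is trivial.

In step 3, a present column below $u^-$ of value greater than $a(c)$ is $0$-covered by $c$. By induction and (6), the others are $(|u|-1)\delta_p$-covered by $S_p(u^-)$. Thinning adds $\delta_p$ to the error, so $C_p(u)$ is valid.

Now let $j$ be a present column below $v$ with $a(j)\le y$. After step 1, some member of $S_{p+1}(v)$ $H\delta_{p+1}$-covers $j$. Hence $c$ exists and $j\le c$. After step 3, every node at which the path to $c$ turns right is $p$-marked. Therefore $c\le z_p(v)$. □

To find the minimum of a nonempty set, let $v$ be the root. For $p=P-1,\dots,0$, call $\mathrm{Reach}(v,p,y)$, where $y$ is the least value in $S_{p+1}(v)$. Since $y\ge\mu$, Lemma 13 and (6) show that $S_p(v)$ then contains a column of value at most $\mu+H\delta_p$. As $H\delta_0=1/2$, the least value in $S_0(v)$ is exactly $\mu$.

#### 4.4.3 Running Time

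Every call $\mathrm{Reach}(v,p,y)$ satisfies

$$y\le\mu+2H(H-|v|+1)\delta_p.$$

This holds for the outermost calls by the preceding paragraph. It is preserved in step 1 because $\delta_{p+1}>\delta_p$. It is preserved in step 3 because the height drops and $a(c)\le y+2H\delta_p$.

Thus $a(c)\le\mu+O(H^2)\delta_p$ in step 3. By Lemma 9, each stored list has $O(H^2)$ columns, so $|S_p(v)|=O(H^3)$. We can also list $S_p(v)$ in increasing order in $O(H^3)$ time: apart from their last members, its constituent lists lie in disjoint subtrees, in order.

A call, together with the chain of calls it generates through step 1, costs $O(PH^3)$, excluding the work for new marks. Each new mark costs one such chain and one thinning. Each query starts $P$ further chains.

A node is marked only when some column below it is present, and it loses a mark only through an update below it. So at most $HP$ markings are charged to each update. The amortized cost is $O(H^4P^2)$ per operation, which proves Theorem 5.

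## 5 Lower Bounds

We now prove the lower bound in Theorem 3. All our lower bounds use the following observation.

**Lemma 14** *Suppose that two admissible arrays have different values of $h(n)$, and agree in the rows before $n+L$ except on a set $Q$ of cells. Let an algorithm with lookahead $L$ report $h(n)$ correctly with probability at least $2/3$ on both. Then, on the first array, it reads a cell of $Q$ with probability at least $1/3$.*

*Proof* Otherwise, with probability greater than $1/3$, it reports the value for the first array without having read $Q$. With the same random choices it reports this value on the second array, where it is wrong. □

Compare the zero array with the arrays obtained by adding $1$ to a single row. This gives the $\Omega(N)$ term of (3). For the other term, put

$$\rho=L+1,\qquad K=\left\lfloor\min\{N/L,\ \tfrac15\log_\rho W\}\right\rfloor,\qquad m=KL.$$

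If $K<8$, then (3) is $\Theta(N)$. So we assume $K\ge8$ and prove a bound of $\Omega(NK)$.

### 5.1 An Array of Rank One

In Sects. 5.1 and 5.2 we number rows and columns from $0$. Define

$$x_0=0,\qquad x_{i+1}=x_i+\lfloor x_i/L\rfloor+1.$$

Then

$$L(x_{i+1}-x_i)\ge x_i+1. \tag{7}$$

Also $x_{i+1}+L\le(1+1/L)(x_i+L)$, so $x_m<3^KL\le\rho^{3K}$.

An index $l=tm+i$ with $0\le i<m$ belongs to *epoch* $t$ and *phase* $q=\lfloor i/L\rfloor$. For this index put

$$d_l=x_{i+1}-x_i,\qquad G_l=(t+1)\rho^K,\qquad B_l=G_l-\rho^{K-q}.$$

Each $d_l$ is positive and the sequence $B_l$ is nondecreasing. Define

$$a(n,j)=\sum_{l=0}^{j-1}d_l\,(G_l-B_n).$$

By (4), $F(n,j)=d_j(B_n-B_{n-1})$. So $a$ is Monge and its density matrix has rank one.

Let row $n$ be in epoch $t$ and phase $q$. The terms with $l$ in an earlier epoch are nonpositive, since there $G_l\le t\rho^K\le B_n$. For $l$ in epoch $t$ we have $G_l-B_n=\rho^{K-q}$. Therefore

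$$h(n)=a(n,tm),\qquad a(n,tm+i)-h(n)=\rho^{K-q}x_i\quad(0\le i\le n-tm). \tag{8}$$

The spread is at most $\rho^{4K}$, and every entry has absolute value at most $N^2\rho^{4K}$.

### 5.2 Hiding a Smaller Entry

Choose a complete epoch $t$, a phase $q\ge1$, and an integer $i$ with $1\le i\le qL-2$. Put

$$n_0=tm+qL,\qquad j_0=tm+i,\qquad\gamma=\rho^{K-q}x_i+1.$$

Form $a'$ from $a$ by subtracting $\gamma$ from column $j_0$ in all rows $n\ge n_0$. By (8), this lowers $h(n_0)$ by one.

Only two densities change: $F(n_0,j_0-1)$ increases by $\gamma$, and $F(n_0,j_0)$ decreases by $\gamma$. By (7), the original value of the latter is

$$(x_{i+1}-x_i)\,L\rho^{K-q}\ge(x_i+1)\rho^{K-q}\ge\gamma.$$

So $a'$ is Monge. Its density matrix differs from that of $a$ in a single row, and hence has rank at most two. Since $\gamma\le\rho^{4K}$, its spread is at most $2\rho^{4K}\le W$, and its entries have absolute value at most $N^2W$.

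By Lemma 14, on input $a$ the algorithm reads one of the cells $(n,j_0)$, $n_0\le n<n_0+L$, with probability at least $1/3$. These sets of cells are disjoint for different triples $(t,q,i)$.

There are at least $N/(2m)$ complete epochs. Each has at least $K/3$ phases with $q\ge K/2$, and each such phase allows at least $m/4$ values of $i$. The expected number of entries read is therefore at least $NK/72$. This completes the proof of Theorem 3.

### 5.3 Two Further Limits

Amortization is necessary in Theorem 2. Let $a(n,j)=Nj$ for $n<N$, and let $a(N,j)=j$. Replacing any one entry $a(N,j)$ with $j\le N-2$ by $0$ preserves (2) and changes $h(N)$. So the last step of an online algorithm reads $\Omega(N)$ entries, although the spread is at most $N^2$.

The Monge property also cannot be weakened to total monotonicity. Let $a(n,j)=j$. Setting any one column to $0$ from any chosen row onward preserves total monotonicity and changes the minimum of that row. So an online algorithm reads $\Omega(N^2)$ entries, although all entries lie in $[0,N]$.

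## 6 Applications

### 6.1 Clustering on a Line

Integer points $0\le v_1\le v_2\le\dots\le v_N\le U$ arrive from left to right. After each arrival we want the best partition into at most $D$ intervals, where the interval $v_j,\dots,v_n$ has cost $w(j,n)$. The optimal costs satisfy $f_d(0)=0$, $f_1(n)=w(1,n)$, and

$$f_d(n)=\min_{1\le j\le n}\bigl(f_{d-1}(j-1)+w(j,n)\bigr).$$

If $w$ is Monge, then so is the array for each $d$, whatever values are used for $f_{d-1}$.

First let $w(j,n)=\sum_{l=j}^n u_l(v_l-v_j)^q$, for integer weights $0\le u_l\le U$ and a fixed integer $q\ge1$. The case $q=1$ is the directed median problem treated in [5]. The difference $w(j,n)-w(j,n-1)=u_n(v_n-v_j)^q$ is nonincreasing in $j$, so $w$ is Monge. It can be evaluated from $q+1$ prefix sums. For every fixed $q$, Theorem 2 therefore maintains the exact optimal cost in $O(D\log(NU))$ amortized time per point.

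Next let $w(j,n)$ be the sum of squared distances to the mean of the interval, as in $D$-means clustering. This cost is Monge and can be evaluated in constant time from prefix sums [12].

For $0<\varepsilon<1$, apply part 2 of Theorem 2 with tolerance $\varepsilon/(2D)$ for each $d$. Every computed value is the cost of an actual partition, and the total error is at most $\varepsilon/2$. A partition of nonzero cost has cost at least $1/2$. We thus maintain a $(1+\varepsilon)$-approximation with $O(D\log(NUD/\varepsilon))$ amortized arithmetic operations per point.

### 6.2 Supermodular Games

Rows can be unavailable in an offline computation too, when each is selected by the preceding answers.

Suppose that $k$ players each choose a strategy in $\{1,\dots,M\}$. Player $i$ has an integer cost $g_i(s,y)\in[0,U]$, where $s$ is its own strategy and $y$ is the vector of the other strategies. Assume that, for $s<s'$, the difference $g_i(s',y)-g_i(s,y)$ is nonincreasing in every coordinate of $y$.

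Start with all strategies equal to $1$, and let the players take turns moving to their least best response. Topkis [14] showed that the strategies never decrease, and that the process stops at the least pure Nash equilibrium. There are at most $kM$ rounds, so scanning for best responses takes $O(k^2M^2)$ cost evaluations.

For each player, the values $Mg_i(s,y)+s$ satisfy (M) throughout the process, and their minimizer is the least best response. Apply Theorem 12 with $\lambda=2$, $\delta=1/2$ and $W=M(U+1)$. The same equilibrium is then found with $O(k^2M\log(MU))$ cost evaluations.

## 7 Open Problems

Theorem 3 determines the complexity of (1) for integer Monge arrays that are accessed through their entries. Its lower bound does not apply to an algorithm that is also given a factorization of the density matrix. How does the complexity in that model grow with the rank?

We have no matching lower bound for Theorem 5. Can arbitrary insertions and deletions be supported in $O(\log N+\log W)$ amortized time?
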